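# Counting the Overlap: A Short Proof of the Memory Lower Bound for CNN Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Convolutional Neural Networks (CNNs) reuse each intermediate activation across many outputs, so inference without re-computation needs substantial working memory. The RNNPool paper of Saha et al. quantifies this with a lower bound that holds for every serial execution order. In this paper, we prove that bound, slightly strengthened, by a single application of inclusion–exclusion. The proof needs no auxiliary lemma and never locates the activations that are stored. Applied along both axes, the same count determines the minimum peak memory exactly, for arbitrary strides.

## 1 Introduction

On a microcontroller, the size of the activation maps often decides whether a CNN can be deployed. Reordering the computation can save memory, and it is natural to ask how much. Saha et al. [1, Proposition 1] show that every serial execution order without re-computation stores at least

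$$2\sum_{q=1}^{l-1}c_qk_q\cdot\min(m-1,n-1)$$

intermediate activations at some moment. Here the output is an $m\times n$ grid, layer $q$ has $c_q$ channels, and each output has a $(2k_q+1)\times(2k_q+1)$ receptive field in layer $q$.

Their proof finds the stored activations one column at a time. We observe that it is enough to compare the sizes of three sets. A set of outputs that meets every column needs a margin of $2k_q$ extra activations per column. At a suitable moment, the past outputs and the future outputs each need such a margin. The whole grid has only one margin, so their needs must overlap, and the overlap is in memory.

This gives two results:

- A two-paragraph proof of the lower bound, with $\min(m,n)$ in place of $\min(m-1,n-1)$ (Proposition 1).
- An exact formula for the minimum peak memory, which also implies the strided bound stated in [1] (Proposition 2). The first result does not depend on the second.

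## 2 Related Work

**Memory-efficient inference:** Depth-first execution with line buffers is an established way to avoid storing entire activation maps [2]. Gural and Murmann [3] minimize the memory of one in-place convolution, and Busoye et al. [4] correct and extend their formulas. The optimality proof in [3] uses an isoperimetric count of the inputs needed by a set of outputs. Our estimates (1) and (3) are elementary inequalities of this kind, and we do not claim them as new. Fomin et al. [5] give peak-memory bounds for schedules of whole tensors.

**Orderings of grids:** Related lower bounds are known for the bandwidth [6], edge-bandwidth [7] and pathwidth [8] of grids. Stopping an ordering when a row or column first fills up is a familiar device in that area, and we borrow it. Hupp and Jacob [9] combine pathwidth with isoperimetry to bound the I/O cost of stencil computations.

**The RNNPool bound:** The closest work is [1, Appendix D], which contains the only earlier proof of the bound that we know. That proof is also elementary, and it also stops the execution and counts along parallel lines. Ours differs in three ways:

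a. The proof in [1] rests on a separate claim. It finds adjacent computed and uncomputed outputs in a column, distinguishes their two orientations, and lists the activations they share. One inclusion–exclusion replaces this claim and the assembly of its conclusions across columns.

b. The proof in [1] tracks the sets of rows and columns that have been started, and exhibits an untouched row and an untouched column. One line then contributes nothing. We stop at the first completed line, and every line crossing it contributes.

c. Our count is exact when performed along both axes.

## 3 What is an Execution without Re-computation?

We use the model of [1]. The network has $l>1$ layers, and its outputs form the grid $Y=[m]\times[n]$. A *node* of an intermediate layer $q\in[l-1]$ is one activation, specified by a position and one of $c_q$ channels. Memory is the number of intermediate nodes stored.

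At stride $1$, the output $(i,j)$ depends on the nodes of layer $q$ at positions

$$(i+a,\;j+b),\qquad |a|,|b|\le k_q,$$

in every channel. A set of outputs *needs* a node if one of its members depends on that node.

A *serial execution order* computes nodes and outputs one at a time, each after everything it depends on. It *disallows re-computation* if every intermediate node, once computed, stays in memory until all outputs that depend on it have been computed. Appendix B explains why the bound requires these conventions.

**Past and future:** Given an output $y$, let $A$ be the set of outputs computed no later than $y$, and $B$ the set of outputs computed no earlier than $y$. Thus $|A|+|B|=mn+1$. Just before $y$ is computed, *every node needed by both $A$ and $B$ is in memory*. It has been computed because $A$ needs it, and it has not been evicted because $B$ needs it.

## 4 How Much Memory Does It Need?

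### 4.1 The Lower Bound

**Proposition 1.** *Consider an $l$-layer convolutional network with an $m\times n$ output. Suppose that each intermediate layer $q$ has $c_q$ channels and stride $1$, and that each output has a $(2k_q+1)\times(2k_q+1)$ receptive field in it. Then every serial execution order that disallows re-computation stores, at some moment, at least*

$$2\sum_{q=1}^{l-1}c_qk_q\cdot\min(m,n)$$

*intermediate nodes.*

**Proof.** Let $y$ be the first output whose computation completes a row or a column of $Y$. Transposing if necessary, assume that it completes a row. Then $A$ meets all $n$ columns because it contains that row, and $B$ meets all $n$ columns because none was complete before $y$.

Fix a channel of layer $q$ and put $k=k_q$. Any set $Z\subseteq Y$ needs the nodes at the positions $Z^+=\{(i+a,j):(i,j)\in Z,\ |a|\le k\}$. If $Z$ meets every column, then

$$|Z^+|\ge |Z|+2kn, \tag{1}$$

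since each column gains $k$ positions above its top element and $k$ below its bottom element. Both $A^+$ and $B^+$ lie in $Y^+$, which has $mn+2kn$ positions. Hence

$$|A^+\cap B^+|\;\ge\;(|A|+2kn)+(|B|+2kn)-(mn+2kn)\;=\;2kn+1.$$

All these nodes are in memory just before $y$ is computed. Sum over channels and layers, and use $n\ge\min(m,n)$. ∎

### 4.2 Strides and the Exact Minimum

More generally, suppose that the receptive fields in layer $q$ are $w_q\times w_q$ squares, and that the fields of adjacent outputs are offset by $S_q$ positions. Thus $S_q$ is the product of the strides between layer $q$ and the output. We may assume $S_q\le w_q$, since otherwise deleting the unused rows and columns of the layer makes $S_q=w_q$. Write $s=\min(m,n)$. The next proposition is proved in Appendix A.

**Proposition 2.** *Among serial execution orders that disallow re-computation, the minimum peak memory is exactly*

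$$\sum_{q=1}^{l-1}c_q\Big(w_q^2+S_q(w_q-S_q)(s-1)\Big). \tag{2}$$

*It is attained by computing the outputs row by row if $n\le m$, and column by column otherwise.*

At stride $1$ with $w_q=2k_q+1$, formula (2) exceeds the bound of [1] by $\sum_q c_q(2k_q+1)^2$, which is one receptive field per channel. The row-wise order proposed in [1, Claim 3] is therefore optimal, and (2) supplies its exact cost.

For larger strides, [1, Proposition 2] states the lower bound $\sum_q c_q(w_q-S_q)(S_qs-1)$ without a separate proof. It follows from (2), because the difference per channel is $w_q^2-(w_q-S_q)(S_q-1)>0$.

## 5 Conclusions

The memory bound for CNN inference without re-computation follows from comparing what the past outputs need, what the future outputs need, and what the whole layer contains. Counting along one axis proves the bound of [1], and counting along both gives the optimum. A natural next question is the exact optimum when a node may be evicted as soon as its immediate successors have been computed.

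## A The Exact Memory Requirement

Fix one channel of one layer, drop the subscript $q$, and put $d=w-S$. Choose coordinates so that the receptive field of the output $(i,j)$ is $I_i\times I_j$, where

$$I_i=\{S(i-1)+1,\dots,S(i-1)+w\}.$$

For $Z\subseteq Y$, let $F(Z)$ be the union of the receptive fields of its members. A *line* is a row or column of $Y$, and $\lambda(Z)$ is the number of lines that meet $Z$.

**Claim 1.** *Every nonempty $Z\subseteq Y$ satisfies*

$$|F(Z)|\ge S^2|Z|+Sd\,\lambda(Z)+d^2, \tag{3}$$

*with equality for $Z=Y$.*

**Proof.** Suppose that $Z$ meets $u$ rows and $v$ columns. Start with the top-left $S\times S$ corner of the field of each member of $Z$. These corners are disjoint, and they occupy $S^2|Z|$ positions in $Su$ rows and $Sv$ columns.

Add the $d$ positions to the right of every occupied position. Each of the $Su$ rows gains at least $d$ positions, and at least $Sv+d$ columns are now occupied. Next add the $d$ positions below every occupied position. Each occupied column gains at least $d$ positions, and the resulting set is $F(Z)$. The total gain is at least $Sud+(Sv+d)d$, which proves (3). Equality holds for $Y$ because $|F(Y)|=(Sm+d)(Sn+d)$. ∎

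**Claim 2.** *Suppose that the outputs are computed row by row, from top to bottom and from left to right. Then the sets $A,B$ of any output $y=(i,j)$ satisfy*

$$|F(A)\cap F(B)|\le w^2+Sd(n-1).$$

**Proof.** Suppose that the position $(r,p)$ lies in the fields of $(a,b)\in A$ and $(a',b')\in B$. Then $a\le i\le a'$, and $r\in I_t$ for every $t$ with $a\le t\le a'$. In particular $r\in I_i$, so the $w$ columns $p\in I_j$ contribute at most $w^2$ positions.

If $p$ is to the left of $I_j$, then $b'<j$. This forces $a'>i$, so $r\in I_i\cap I_{i+1}$. If $p$ is to the right of $I_j$, then $b>j$. This forces $a<i$, so $r\in I_{i-1}\cap I_i$. Each of the $S(n-1)$ columns outside $I_j$ therefore contributes at most $d$ positions. ∎

**Proof of Proposition 2.** In any execution order, let $y$ be the first output that completes a line. Then $B$ meets every line, so $\lambda(B)=\lambda(Y)$. The set $A$ meets the completed line and every line crossing it, so $\lambda(A)\ge s+1$. Since $F(A)\cup F(B)=F(Y)$, Claim 1 gives

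$$
\begin{aligned}
|F(A)\cap F(B)|&=|F(A)|+|F(B)|-|F(Y)|\\
&\ge S^2+Sd(s+1)+d^2\\
&=w^2+Sd(s-1).
\end{aligned}
$$

These nodes are in memory just before $y$ is computed. Summing over channels and layers shows that (2) is a lower bound.

To attain it, assume $n\le m$ by symmetry and take the outputs in the order of Claim 2. Before each output $y$, compute the missing nodes on which it depends, in increasing order of layer. After $y$, evict every node that no later output needs. This is a valid execution: the intermediate predecessors of a node needed by $y$ are also needed by $y$, so they have been computed and not evicted.

Memory peaks just before some output is computed. At that moment each channel holds exactly $F(A)\cap F(B)$, so Claim 2 bounds the total by (2). ∎

## B Scope of the Model

Two conventions of Section 3 come from [1], and the original bound fails if either is dropped.

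**Full receptive fields:** Every output, including those on the border, has a field of the stated size, and every position in that field counts as a node. Suppose instead that border positions were unstored zero padding. Then one single-channel intermediate layer with $m=n=k_1=3$ would have only $9$ nodes, whereas the bound of [1] is $12$.

**Retention until the outputs are computed:** Suppose that a node could be evicted once its immediate successors were computed. Take $l=3$, one channel per layer, $3\times3$ kernels and an $s\times s$ output, so that $k_1=2$ and $k_2=1$. Produce the first layer row by row, and compute each later node as soon as its inputs are available. A layer of width $W$ then needs only its latest $2W+3$ nodes. The two widths are $s+4$ and $s+2$, giving $4s+18$ nodes in total. For $s>12$ this is less than the value $6(s-1)$ of the bound in [1].
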